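\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Attainable rates of Markov chain Monte Carlo with a fixed proposal on heavy-tailed location-scale families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixed preconditioned Crank-Nicolson (MpCN) algorithm is geometrically ergodic for a class of heavy-tailed targets. Its rate is unaffected by dilations about the origin but deteriorates under shifts. We determine how far this can be improved by any proposal that does not depend on the target. Consider the location-scale family of a positive, continuous, symmetrically regularly varying density on $\R^d$, $d\ge2$, with tail exponent $\alpha>d$. One proposal can attain a prescribed lower bound for the spectral gaps on this family, up to a constant factor, if and only if the monotone envelope of the bound satisfies a Carleson condition. In particular, the origin of MpCN can be replaced by a set of centres exactly when the set is porous. If the scale is known and the centre lies in a ball of radius $R\to\infty$, the best worst-case Metropolis-Hastings gap is asymptotic to $\gamma(d,\alpha)/\log R$, and we compute $\gamma(d,\alpha)$.
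\end{abstract}

\section{Introduction}

A Metropolis-Hastings (MH) proposal often has to be chosen before the location and the scale of the target distribution are known. The random-walk Metropolis (RWM) algorithm is insensitive to the location, but it is not geometrically ergodic for heavy tails \citep{JT}. \citet{K17} proved that the mixed preconditioned Crank-Nicolson (MpCN) algorithm is geometrically ergodic for $\Pi(\dif x)=\pi(x)\dif x$ in each of the following classes. Here $d\ge2$ and $e_1$ is the first coordinate vector of $\R^d$.
\begin{description}
\item[Heavy-tailed class] The density $\pi$ is positive and continuous, and for some $\alpha>d$ we have $\pi(rx)/\pi(re_1)\to\|x\|^{-\alpha}$ as $r\to\infty$, locally uniformly in $x\ne0$.
\item[Light-tailed class] The density $\pi$ is positive and differentiable, $\pi(rsx)/\pi(rx)\to0$ as $r\to\infty$ for all $s>1$ and $x\neq0$, and
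\[
\limsup_{\|x\|\to\infty}\Big\langle\frac{x}{\|x\|},\frac{\nabla\pi(x)}{\|\nabla\pi(x)\|}\Big\rangle<0.
\]
\end{description}
For $\theta=(\mu,\sigma)\in\mathbb H=\R^d\times(0,\infty)$, let $\Pi_\theta$ have the density $\pi_\theta(x)=\sigma^{-d}\pi((x-\mu)/\sigma)$. The MpCN proposal commutes with dilations, so Kamatani's theorem gives one geometric rate for all the targets $\Pi_{0,\sigma}$. Away from the origin, however, the spectral gap is $O((\sigma/\|\mu\|)^d)$ (Proposition \ref{pro:mpcn}). \citet[Sections 2.3.4 and 3.4]{K14b} examined shifted targets numerically and noted the absence of a theory for them. Other methods for heavy tails also have a distinguished centre. These include variable transformation \citep{JG} and the stereographic and sub-Cauchy samplers \citep{YLR,GLRY}.

Known obstructions to fast convergence mostly concern a particular kernel or type of proposal; see \citet{JT}, \citet{BJ} and \citet{ALPW}. For heavy-tailed normal scale mixtures, RWM algorithms need order $d^2$ iterations \citep{K14a}, against order $d$ for the correctly centred MpCN algorithm \citep{K14b}. Robustness of the gap to a wrong step size was studied by \citet{LZ} and \citet{GLR}, who obtained polynomial decay in the mismatch.

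In this paper we optimise over all proposals and describe the gaps that one proposal can attain on the whole family $(\Pi_\theta)$. For $g:\mathbb H\to[0,\infty)$ put
\begin{align*}
g^*(\mu,s)&=\sup\{g(m,\sigma);\ \|m-\mu\|+\sigma<s\},\\
\|g\|_{\mathcal C}&=\sup_{z\in\R^d,\,r>0}\frac1{|B_r|}\int_{B_r(z)}\int_0^r g^*(\mu,s)\frac{\dif s}{s}\,\dif\mu ,
\end{align*}
where $B_r(z)$ is the open ball and $|B_r|$ is its volume. Thus $\|g\|_{\mathcal C}<\infty$ says that $g^*\,\dif\mu\,\dif s/s$ is a Carleson measure. The results are stated for accept-reject kernels, which include MH kernels, in terms of the spectral gap $\Gap(P)$ and the conductance $\Phi(P)\ge\Gap(P)$. The definitions are in Section \ref{sec:ar}.

\begin{theorem}\label{thm:main}
For each $\pi$ in either class there are constants $0<c_\pi,C_\pi<\infty$ with the following properties.
\begin{description}
\item[Necessity] Let $Q$ be any transition kernel. For each $\theta$, let $P_\theta$ be an accept-reject kernel, reversible or not, with proposal $Q$ and target $\Pi_\theta$. Suppose that $\Phi(P_\theta)\ge g(\theta)$ for all $\theta$. If $\pi$ is in the heavy-tailed class, then $\|g\|_{\mathcal C}\le C_\pi$. The same holds in the light-tailed class if $g(\mu,\sigma)$ is nondecreasing in $\sigma$.
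\item[Sufficiency] If $\|g\|_{\mathcal C}\le1$, there is a Lebesgue-reversible proposal, depending only on $g$, whose MH kernels satisfy $\Gap(P_\theta)\ge c_\pi g(\theta)$ for all $\theta$ and every $\pi$ in either class.
\end{description}
\end{theorem}

Two consequences show how far MpCN can be improved. First, a gap bounded below over all scales and all centres in a set $E$ is possible exactly when $E$ is porous (Corollary \ref{cor:porous}). A hyperplane is allowed, but $\mathbb Z^d$ is not. Second, the polynomial loss of MpCN can be reduced to $\{\log(2+\|\mu\|/\sigma)\}^{-b}$ for every $b>1$, but not for $b=1$ (Corollary \ref{cor:shift}).

When only the centre is unknown, we also obtain the exact constant. Let
\[
G(R)=\sup\ \inf_{\|\mu\|\le R}\Gap(P_{\mu,1}),
\]
where the supremum is over all proposals $Q$ and all reversible accept-reject kernels $P_{\mu,1}$ with proposal $Q$ and target $\Pi_{\mu,1}$.

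\begin{theorem}\label{thm:const}
If $\pi$ is in the heavy-tailed class with exponent $\alpha$, then
\[
\lim_{R\to\infty}G(R)\log R=\gamma(d,\alpha):=\psi\Big(\frac{d+\alpha}4\Big)-\frac12\psi\Big(\frac d2\Big)-\frac12\psi\Big(\frac\alpha2\Big),
\]
where $\psi$ is the digamma function. The limit is attained by MH kernels whose proposal depends only on $d$ and $R$.
\end{theorem}

For fixed $\nu$ we have $\gamma(d,d+\nu)\sim\nu^2/(8d^2)$ as $d\to\infty$. For the $t$-distribution with $\nu$ degrees of freedom, Corollary \ref{cor:t} gives $G(R)\le C_\nu/(d^2\log R)$ once $R$ exceeds a polynomial in $d$. So no fixed MH proposal keeps a relaxation time of order $d$ when the centre is this uncertain. These obstructions concern proposals that are the same for every $\theta$. They do not cover adaptive methods or proposals that use the gradient of the target. The constants in Theorem \ref{thm:main} depend on $\pi$, and hence on $d$.

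Several ingredients are borrowed. The idea that each length scale needs its own share of the proposal underlies the lower bound of \citet{DRWW} for blind search on the integers with a state-independent step law. Log-uniform step lengths appear there and in \citet{Kl}. Our exponential weights are modelled on those used for Carleson measures by \citet{Jo}. The decomposition into level sets is familiar from comparisons with slice sampling \citep{RU}. The lower bound in Theorem \ref{thm:const} uses the ground state method for nonlocal Hardy inequalities \citep{FS}.

Section \ref{sec:kernels} introduces the kernels and proves a Poincar\'e inequality for the new proposal. Theorem \ref{thm:main} is proved in Sections \ref{sec:nec} and \ref{sec:suf}, and Theorem \ref{thm:const} in Section \ref{sec:const}.

We write $B_r=B_r(0)$, $|A|$ for Lebesgue measure, $\omega$ for the area of the unit sphere $S^{d-1}$, and $\phi_d$ for the density of $N_d(0,I_d)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi$ and may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$.

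\section{The proposal kernels}\label{sec:kernels}

\subsection{Accept-reject kernels}\label{sec:ar}

\begin{definition}
A transition kernel $P$ is an \textbf{accept-reject kernel} with proposal $Q$ and target $\Pi$ if $\Pi P=\Pi$ and $P(x,A)\le Q(x,A)$ whenever $x\notin A$.
\end{definition}

Let $\Gap(P)$ be one minus the operator norm of $P$ on the mean zero functions in $L^2(\Pi)$. For a reversible irreducible kernel, $\Gap(P)>0$ is equivalent to geometric ergodicity from $\Pi$-almost every point \citep{RR,RT}. Put
\begin{align*}
\mathcal E^{\pm}(f)&=\langle f,(I\pm P)f\rangle_{L^2(\Pi)}=\frac12\iint(f(x)\pm f(y))^2\,\Pi(\dif x)P(x,\dif y),\\
\Phi(P)&=\inf_{0<\Pi(A)<1}\frac{\int_A\Pi(\dif x)P(x,A^c)}{\Pi(A)\Pi(A^c)}.
\end{align*}
We always have $\Gap(P)\Var_\Pi(f)\le\mathcal E^-(f)$, and $f=1_A$ gives $\Gap(P)\le\Phi(P)$. If $P$ is reversible and $\mathcal E^\pm(f)\ge b\Var_\Pi(f)$ for all $f$ and both signs, then $\Gap(P)\ge b$. The plus sign need not be checked if $P(x,\{x\})\ge1/2$ for all $x$, since $P$ is then a positive operator.

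Let $q\ge0$ be symmetric with $\int q(x,y)\dif y\le1$. Putting the missing mass at $x$ turns $q(x,y)\dif y$ into a Lebesgue-reversible proposal. Its MH kernel satisfies
\begin{align}\label{eq:mh}
\Pi(\dif x)P(x,\dif y)=\min\{\pi(x),\pi(y)\}\,q(x,y)\,\dif x\,\dif y\qquad(x\ne y).
\end{align}

The MpCN kernel with parameter $\rho\in(0,1)$ is the MH kernel that proposes $\rho^{1/2}x+(1-\rho)^{1/2}\|x\|\,\zeta/\|\tilde\zeta\|$, where $\zeta,\tilde\zeta\sim N_d(0,I_d)$ are independent.

\begin{proposition}\label{pro:mpcn}
For $\pi$ in either class, the MpCN kernel satisfies $\Phi(P_{\mu,\sigma})\le C(\sigma/\|\mu\|)^d$ for $\|\mu\|\ge2\sigma$, where $C$ depends on $\pi$ and $\rho$.
\end{proposition}

\begin{proof}
The proposal is a $t$-distribution with $d$ degrees of freedom. Its density in $y$ is a constant multiple of $\|x\|^d(\|x\|^2+\|y\|^2-2\rho^{1/2}\langle x,y\rangle)^{-d}$ \citep[Lemma 3.1]{BK}. The expression in parentheses is at least $2(1-\rho^{1/2})\|x\|\|y\|$, so the density is at most $C\|y\|^{-d}$. Now take $A=B_\sigma(\mu)^c$, whose probability does not depend on $\theta$.
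\end{proof}

\subsection{A scale mixture for the Carleson condition}\label{sec:mix}

The envelope $g^*$ is lower semicontinuous, hence measurable. By the triangle inequality,
\begin{align}\label{eq:mono}
g^*(x,r)\le g^*(y,s)\qquad\text{if }\|x-y\|+r\le s.
\end{align}
In this subsection we assume $\|g\|_{\mathcal C}\le1$. Integrating (\ref{eq:mono}) against $\dif y\,\dif s/s$ over $B_r(x)\times[2r,4r]$ gives $g^*\le4^d/\log2\le2\cdot4^d$.

For $j\ge1$ let $\eta_j=2^{-j}4^{-d}$ and $a_j=\eta_jg^*$, so that $a_j\le1$. Define
\begin{align*}
w_j(x,r)&=\exp\Big(-\int_0^ra_j(x,s)\frac{\dif s}s\Big),\\
k_j(x,y)&=\int_{\|x-y\|}^\infty a_j(x,r)\,w_j(x,r)\,w_j(y,2r)\,\frac{\dif r}{r|B_r|}.
\end{align*}
Like the MpCN proposal, $k_j$ is a scale mixture whose mixing law depends on the current state. The radius $r$ is the first point of a Poisson process with intensity $a_j(x,r)\dif r/r$. A point $y$ is then drawn uniformly from $B_r(x)$ and kept with probability $w_j(y,2r)$. This last step limits the rate at which any point is proposed, which allows us to symmetrise.

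\begin{definition}[Carleson proposal]
The Carleson proposal for $g$ is given by the symmetric function
\[
q(x,y)=\frac14\sum_{j\ge1}2^{-j}\{k_j(x,y)+k_j(y,x)\}.
\]
\end{definition}

We check that $\int q(x,y)\dif y\le1/2$. By the Carleson condition, the integral defining $w_j(x,r)$ is finite for almost every $x$. For such $x$,
\begin{align}\label{eq:tele}
\int_0^Ra_j(x,r)w_j(x,r)\frac{\dif r}r=1-w_j(x,R).
\end{align}
For the remaining $x$ we have $w_j(x,\cdot)\equiv0$. Hence $\int k_j(x,y)\dif y\le1$ for every $x$. Also, by (\ref{eq:mono}),
\[
\int k_j(x,y)\dif x\le\int_0^\infty a_j(y,2r)w_j(y,2r)\frac{\dif r}r\le1 .
\]

The key property of $q$ is a Poincar\'e inequality on every set without thin parts. Call a nonempty Borel set $L$ \textbf{$(\kappa,R)$-thick} if its diameter is at most $R$ and $|L\cap B_r(x)|\ge\kappa|B_r|$ for all $x\in L$ and $0<r\le R$.

\begin{proposition}\label{pro:thick}
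Let $L$ be $(\kappa,R)$-thick and let $g_L=\inf_{x\in L}g^*(x,R)$. For all $f\in L^2(L)$,
\[
g_L\,\inf_{b\in\R}\int_L(f-b)^2\dif x\le C_{d,\kappa}\iint_{L\times L}(f(x)-f(y))^2q(x,y)\,\dif x\,\dif y,
\]
where $C_{d,\kappa}$ depends only on $d$ and $\kappa>0$.
\end{proposition}

We use the Carleson embedding theorem \citep[Chapter II, Section 2]{St} in the following form. Let $\bar h(x,r)$ be the average of $|h|$ over $B_r(x)$. If a measure $\lambda$ on $\mathbb H$ satisfies $\lambda(B_r(z)\times(0,r))\le\eta|B_r|$ for all $z$ and $r$, then
\begin{align}\label{eq:embed}
\int_{\mathbb H}\bar h^2\,\dif\lambda\le A_d\,\eta\int_{\R^d}h^2\dif x,
\end{align}
where $A_d$ depends only on $d$.

\begin{proof}[Proof of Proposition \ref{pro:thick}]
Fix the first $j$ such that $2^d\eta_j\le\kappa/2$ and $A_d\eta_j\le\kappa^2/16$, and drop the index $j$. Put
\[
D=\iint_{L\times L}(f(x)-f(y))^2k(x,y)\,\dif x\,\dif y .
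\]
This is at most $2^{j+1}$ times the double integral in the statement.

Since $1-w(y,2r)\le\int_0^{2r}a(y,s)\dif s/s$, the Carleson condition gives
\begin{align}\label{eq:room}
\int_{L\cap B_r(x)}w(y,2r)\dif y\ge\kappa|B_r|-\eta|B_{2r}|\ge\frac\kappa2|B_r|\qquad(x\in L,\ r\le R).
\end{align}
Let $W(x)=w(x,R)$. As $w$ is nonincreasing in $r$, (\ref{eq:room}) implies $\int_LW\ge\kappa|B_R|/2$. Choose $b$ so that $h=(f-b)1_L$ satisfies $\int hW=0$.

Integrate $|h(x)|\le|f(x)-f(y)|+|h(y)|$ against $w(y,2r)\dif y/|B_r|$ over $L\cap B_r(x)$. This measure has mass between $\kappa/2$ and $1$. Squaring and using the Cauchy-Schwarz inequality, we get
\[
\frac{\kappa^2}8h(x)^2\le\frac1{|B_r|}\int_{L\cap B_r(x)}(f(x)-f(y))^2w(y,2r)\dif y+\bar h(x,r)^2 .
\]
Multiply by $a(x,r)w(x,r)/r$ and integrate over $L\times(0,R)$. By (\ref{eq:tele}) and (\ref{eq:embed}),
\[
\frac{\kappa^2}8\int h^2(1-W)\le D+\frac{\kappa^2}{16}\int h^2,
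\]
and therefore
\begin{align}\label{eq:absorb}
\int h^2\le\frac{16}{\kappa^2}D+2\int h^2W.
\end{align}

For the last term we use the radii $r\in[R,2R]$. For such $r$ and $x,y\in L$ we have $a(x,r)\ge\eta g_L$. Since $a\le1$, we also have $w(x,r)\ge W(x)/2$ and $w(y,2r)\ge W(y)/4$. Thus $k(x,y)\ge\eta g_LW(x)W(y)/(16|B_{2R}|)$, and $\int hW=0$ gives
\[
D\ge\frac{\eta g_L}{16|B_{2R}|}\cdot2\int_LW\cdot\int h^2W\ge\frac{\eta\kappa}{2^{d+4}}\,g_L\int h^2W.
\]
Multiplying (\ref{eq:absorb}) by $g_L\le2\cdot4^d$ completes the proof.
\end{proof}

\section{Ergodicity}\label{sec:erg}

We first collect the properties of the two classes that will be needed. Write $p(r)=\pi(re_1)$. In the heavy-tailed class, $p$ is regularly varying with index $-\alpha$ and $\pi(x)/p(\|x\|)\to1$ as $\|x\|\to\infty$. Potter's bounds \citep[Theorem 1.5.6]{BGT}, with positivity and continuity, give for each fixed $\beta\in(d,\alpha)$
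\begin{align}\label{eq:potter}
c\|u\|^{-\alpha-1}\le\frac{\pi(su)}{p(s)}\le C\|u\|^{-\beta}\qquad(s\ge1,\ \|u\|\ge1).
\end{align}
Moreover, $C$ may be replaced by any number larger than $1$ if $s$ is large enough. Until Section \ref{sec:const} we take $\beta=(d+\alpha)/2$.

The next lemma says that a density in either class is comparable to a mixture of uniform distributions on thick sets. Its use of the curvature condition is a variant of the cone arguments of \citet{JH} and \citet{K17}.

\begin{lemma}\label{lem:level}
Let $\pi$ be in either class. There are constants $K\ge1$ and $\lambda\in(0,1)$, sets $L_0\subset L_1\subset\cdots$, and numbers $t_k>0$ and $r_k\ge1$ such that
\begin{enumerate}
\item[(i)] $\pi\asymp\sum_{k\ge0}t_k1_{L_k}$;
\item[(ii)] $B_{r_k/K}\subset L_k\subset B_{Kr_k}$, and $L_k$ is $((2K^2)^{-d},2Kr_k)$-thick;
\item[(iii)] $r_k\le r_{k+1}\le2r_k$, and $t_kr_k^d\le C\lambda^{k-j}t_jr_j^d$ for $j\le k$.
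\end{enumerate}
In the light-tailed class we also have $\pi(x)\le C\|x\|^{-2d}$.
\end{lemma}

\begin{proof}
Thickness follows from the inclusions in (ii) if $L_k$ is star-shaped about every point of $B_{r_k/K}$. Indeed, let $x\in L_k$ and $r=2uKr_k$ with $0<u\le1$. Then the ball $(1-u)x+uB_{r_k/K}$ has radius $r/(2K^2)$ and lies in $L_k\cap B_r(x)$.

In the heavy-tailed class take $r_k=2^k$, $L_k=B_{r_k}$, $t_k=p(r_k)$, $K=1$ and $\lambda=2^{d-\beta}$. By (\ref{eq:potter}), (iii) holds and $\sum_{k\ge j}t_k\asymp t_j$. If $j$ is the first index with $x\in L_j$, then $\pi(x)\asymp t_j$. This gives (i).

In the light-tailed class choose $\epsilon\in(0,1)$ and $M\ge1$ such that $\langle x,\nabla\pi(x)\rangle\le-2\epsilon\|x\|\|\nabla\pi(x)\|<0$ for $\|x\|\ge M$. Then $\pi$ is strictly decreasing along any differentiable curve $x(u)$ outside $B_M$ such that
\begin{align}\label{eq:curve}
x'(u)\text{ is a positive multiple of }x(u)+v(u),\qquad\|v(u)\|\le\epsilon\|x(u)\|.
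\end{align}
Let $K_0=\exp(4/\epsilon)$. We claim that
\begin{align}\label{eq:spiral}
\pi(y)<\pi(x)\qquad\text{if }\|x\|\ge M\text{ and }\|y\|\ge K_0\|x\|.
\end{align}
To see this, let $\xi:[0,1]\to S^{d-1}$ be a great circle arc from $x/\|x\|$ to $y/\|y\|$ with speed at most $4$. The spiral $\|x\|^{1-u}\|y\|^u\xi(u)$ then satisfies (\ref{eq:curve}).

The function $p$ is strictly decreasing on $[M,\infty)$, and $p(2r)\le4^{-d}p(r)$ for large $r$. Choose $r_0\ge K_0M$ so that this holds for $r\ge r_0$ and $p(r_0)<\min_{\|x\|\le M}\pi(x)$. Put $t_k=2^{-k}p(r_0)$ and $L_k=\{\pi>t_k\}$, and define $r_k\ge r_0$ by $p(r_k)=t_k$. By (\ref{eq:spiral}), $B_{r_k/K_0}\subset L_k\subset B_{K_0r_k}$. In particular $\pi$ is bounded, and (i) follows.

Since $p(2r_k)\le t_{k+2d}$, we have $r_{k+2d}\le2r_k$. Thus $r_k\le2^{1+(k-j)/(2d)}r_j$ for $j\le k$, which gives (iii) with $\lambda=2^{-1/2}$. If $j$ is the first index with $x\in L_j$, then $\pi(x)\le C2^{-j}$ and $\|x\|\le C2^{j/(2d)}$. Hence $\pi(x)\le C\|x\|^{-2d}$.

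Finally put $K=K_0/\epsilon$, and let $z\in B_{r_k/K}$ and $x\in L_k$. The part of the segment from $z$ to $x$ that lies outside $B_{r_k/K_0}$ is either empty or a segment ending at $x$. It satisfies (\ref{eq:curve}) with $v=-z$, so $\pi\ge\pi(x)>t_k$ on it. Therefore $L_k$ is star-shaped about $z$.
\end{proof}

\subsection{Necessary condition}\label{sec:nec}

A heavy-tailed target has comparable density on the two sides of every large sphere around its centre. The proposal must cross all these spheres, but a single jump is useful only for radii comparable to its length.

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
Let $\pi$ be in the heavy-tailed class. Fix $(\mu,s)$ and put $A=B_{2s}(\mu)^c$. Let $\theta=(m,\sigma)$ satisfy $\|m-\mu\|\le s$ and $\sigma\le s$, and put $t=s/\sigma$. Since $A^c\supset B_\sigma(m)$ and $A\supset B_{4s}(m)\setminus B_{3s}(m)$, (\ref{eq:potter}) gives
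\[
\Pi_\theta(A^c)\ge\Pi(B_1),\qquad\Pi_\theta(A)\ge ct^dp(t).
\]
For $x\in A$ we have $\|x-m\|\ge\|x-\mu\|/2\ge s$, so $\pi_\theta(x)\le C\sigma^{-d}p(t)(s/\|x-\mu\|)^\beta$. Consequently
\begin{align}\label{eq:ratio}
\frac{\pi_\theta(x)}{\Pi_\theta(A)\Pi_\theta(A^c)}\le Cs^{-d}\Big(\frac s{\|x-\mu\|}\Big)^\beta\qquad(x\in A).
\end{align}
The right-hand side does not depend on $\theta$. Using $P_\theta(x,A^c)\le Q(x,A^c)$ for $x\in A$ and taking the supremum over $\theta$, we obtain
\begin{align}\label{eq:flux}
g^*(\mu,s)\le C\iint F(x,y;\mu,s)\,Q(x,\dif y)\,\dif x,
\end{align}
where
\[
F(x,y;\mu,s)=s^{-d}\Big(\frac s{\|x-\mu\|}\Big)^\beta1\{\|y-\mu\|<2s\le\|x-\mu\|\}.
\]
In the light-tailed case, monotonicity of $g$ allows us to consider only $\sigma=s$. Then $\Pi_\theta(A)\Pi_\theta(A^c)\ge\Pi(B_3^c)\Pi(B_1)$. By Lemma \ref{lem:level}, (\ref{eq:ratio}) and (\ref{eq:flux}) hold with $\beta=2d$.

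Fix $x\ne y$ and let $\ell=\|x-y\|$. As a function of $\mu$, $F$ vanishes outside $B_{2s}(y)\setminus B_{2s}(x)$. This set has volume at most $Cs^d\min\{1,\ell/s\}$, and on it $\|x-\mu\|\ge\max\{s,\ell/2\}$. Therefore
\[
\int_0^\infty\!\!\int_{\R^d}F\,\dif\mu\frac{\dif s}s\le C\int_0^\infty\min\Big\{\frac\ell s,\Big(\frac s\ell\Big)^\beta\Big\}\frac{\dif s}s\le C.
\]
If $\|x-z\|\ge2r$ and $\mu\in B_r(z)$, then $\|x-\mu\|\ge\|x-z\|/2$. For such $x$,
\[
\int_0^r\!\!\int_{B_r(z)}F\,\dif\mu\frac{\dif s}s\le C\Big(\frac r{\|x-z\|}\Big)^\beta.
\]
Neither bound depends on $y$, and $Q(x,\cdot)$ has mass one. Integrating (\ref{eq:flux}) and using $\beta>d$, we conclude that
\[
\int_{B_r(z)}\int_0^rg^*(\mu,s)\frac{\dif s}s\dif\mu\le C\int\min\Big\{1,\Big(\frac r{\|x-z\|}\Big)^\beta\Big\}\dif x\le C|B_r|.\qedhere
\]
\end{proof}

Monotonicity cannot be omitted in the light-tailed class. The Gaussian RWM kernel has the same positive gap for all targets $N_d(\mu,I_d)$, whereas $\|1_{\{\sigma=1\}}\|_{\mathcal C}=\infty$.

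\subsection{Sufficient condition}\label{sec:suf}

We apply Proposition \ref{pro:thick} on each set $L_k$ and join the resulting inequalities by a discrete Hardy inequality.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Use the Carleson proposal. Fix $\theta=(\mu,\sigma)$ and $f\in L^2(\Pi_\theta)$, and put $\tilde f(u)=f(\mu+\sigma u)$. With the notation of Lemma \ref{lem:level}, let $f_k$ be the Lebesgue average of $\tilde f$ on $L_k$, and let $v_k=\int_{L_k}(\tilde f-f_k)^2\dif u$.

The set $L_k'=\mu+\sigma L_k$ is $((2K^2)^{-d},R_k)$-thick with $R_k=2K\sigma r_k$. For $x\in L_k'$ we have $\|x-\mu\|+\sigma<R_k$, so $g^*(x,R_k)\ge g(\theta)$. Since the sets are nested, (i) implies
\[
\min\{\pi_\theta(x),\pi_\theta(y)\}\ge c\sigma^{-d}\sum_kt_k1_{L_k'}(x)1_{L_k'}(y).
\]
By (\ref{eq:mh}) and Proposition \ref{pro:thick},
\begin{align}\label{eq:layers}
\mathcal E^-(f)\ge c\,g(\theta)\sum_kt_kv_k.
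\end{align}

On the other hand, (i) and (ii) give
\[
\Var_{\Pi_\theta}(f)\le\int(\tilde f-f_0)^2\dif\Pi\le C\sum_kt_k\{v_k+r_k^d(f_k-f_0)^2\}.
\]
By Jensen's inequality, $(f_j-f_{j-1})^2\le v_j/|L_{j-1}|\le Cv_j/r_j^d$. Hence, by (iii),
\[
(t_kr_k^d)^{1/2}|f_k-f_0|\le C\sum_{j=1}^k\lambda^{(k-j)/2}(t_jv_j)^{1/2}.
\]
Young's convolution inequality now yields $\Var_{\Pi_\theta}(f)\le C\sum_kt_kv_k$. Together with (\ref{eq:layers}) and $P_\theta(x,\{x\})\ge1/2$, this proves $\Gap(P_\theta)\ge c\,g(\theta)$.
\end{proof}

Say that $g$ is \textbf{attainable} for $\pi$ if there are accept-reject kernels with a common proposal, and a constant $c>0$, such that $\Gap(P_\theta)\ge c\,g(\theta)$ for all $\theta$. By Theorem \ref{thm:main}, this is equivalent to $\|g\|_{\mathcal C}<\infty$ in the heavy-tailed class. The same is true in the light-tailed class when $g$ is nondecreasing in $\sigma$.

For a nonempty set $\Theta\subset\mathbb H$ let $\Delta(x)=\inf\{\|x-\mu\|+\sigma;\ (\mu,\sigma)\in\Theta\}$. Call $\Theta$ \textbf{porous} if, for some $b\in(0,1)$, every ball $B_r(z)$ contains a point with $\Delta\ge br$. For $\Theta=E\times(0,\infty)$, the function $\Delta$ is the distance to $E$, and this is the usual porosity of $E$.

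\begin{corollary}\label{cor:porous}
For $\pi$ in the heavy-tailed class, $1_\Theta$ is attainable if and only if $\Theta$ is porous. For $\pi$ in either class, $1_{E\times(0,\infty)}$ is attainable if and only if $E$ is porous.
\end{corollary}

\begin{proof}
For $g=1_\Theta$ we have $g^*(\mu,s)=1\{\Delta(\mu)<s\}$. If $\Delta<br$ throughout some ball $B_r(z)$, then $\|g\|_{\mathcal C}\ge\log(1/b)$. So $\|g\|_{\mathcal C}<\infty$ implies porosity.

Conversely, let $\Theta$ be porous and let $\Delta(\mu)<s$. Since $\Delta$ is $1$-Lipschitz, $B_{2s}(\mu)$ contains a ball of radius $bs/2$ on which $bs/2\le\Delta\le3s$. Thus
\[
g^*(\mu,s)\le\frac1{|B_{bs/2}|}\int_{B_{2s}(\mu)}1\{bs/2\le\Delta(x)\le3s\}\dif x.
\]
Integrate over $\mu\in B_r(z)$ and $s<r$. Only $x\in B_{3r}(z)$ contribute, and Fubini's theorem gives $\|g\|_{\mathcal C}\le(12/b)^d\log(6/b)$.
\end{proof}

The next corollary should be compared with Proposition \ref{pro:mpcn}.

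\begin{corollary}\label{cor:shift}
Let $\pi$ be in either class and let $h:[0,\infty)\to[0,1]$ be nonincreasing. Then $g(\mu,\sigma)=h(\|\mu\|/\sigma)$ is attainable if and only if $\int_1^\infty h(t)\dif t/t<\infty$.
\end{corollary}

\begin{proof}
Let $s\le\|\mu\|$. If $\|m-\mu\|+\sigma<s$, then $\|m\|/\sigma\ge1+(\|\mu\|-s)/\sigma\ge\|\mu\|/s$. The choice $(m,\sigma)=(\mu,s/2)$ is allowed, so $h(2\|\mu\|/s)\le g^*(\mu,s)\le h(\|\mu\|/s)$. For $s>\|\mu\|$ we use $g^*\le1$. The average of $\log^+(r/\|\mu\|)$ over any ball of radius $r$ is at most $1/d$. Taking $z=0$ for the lower bound, we get
\[
\int_2^\infty h(t)\frac{\dif t}t\le\|g\|_{\mathcal C}\le\int_1^\infty h(t)\frac{\dif t}t+\frac1d.\qedhere
\]
\end{proof}

\subsection{Exact constant for regularly varying densities}\label{sec:const}

In this subsection $\pi$ is in the heavy-tailed class and $\nu=\alpha-d$. The Poisson kernel of the unit ball has mass one, that is, $\omega^{-1}\int_{S^{d-1}}\|e_1-r\xi\|^{-d}\dif\xi=(1-r^2)^{-1}$ for $r<1$. Also $\|e_1-r\xi\|=r\|e_1-\xi/r\|$. Hence, for fixed $v\ne0$, the image of the measure $\omega^{-1}\|u-v\|^{-d}\dif u$ under $u\mapsto r=\|u\|/\|v\|$ is
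\begin{align}\label{eq:poisson}
\frac{r^{d-1}\dif r}{1-r^2}\quad(r<1),\qquad\frac{r\,\dif r}{r^2-1}\quad(r>1).
\end{align}
The substitution $t=r^{-2}$ and the formula $\int_0^1(t^{a-1}-t^{b-1})\dif t/(1-t)=\psi(b)-\psi(a)$ show that
\begin{align}\label{eq:gamma}
\int_1^\infty(r^{\nu/2}-1)^2\frac{r^{1-\alpha}}{r^2-1}\dif r=\frac12\int_0^1\frac{(t^{d/4}-t^{\alpha/4})^2}{t(1-t)}\dif t=\gamma(d,\alpha).
\end{align}

Theorem \ref{thm:const} consists of Propositions \ref{pro:upper} and \ref{pro:lower}.

\begin{proposition}\label{pro:upper}
$\limsup_{R\to\infty}G(R)\log R\le\gamma(d,\alpha)$.
\end{proposition}

The proof uses a lemma in which we average one test function over centres and scales. For a radial function $f$ and $\beta>d$, put
\[
H(u,v)=(f(u)-f(v))^2\|u\|^{-\beta}1\{\|v\|<\|u\|\}
\]
and
\begin{align}\label{eq:D}
D_\beta(f)=\iint\frac{H(u,v)}{\omega\|u-v\|^d}\dif u\,\dif v
=\int_1^\infty\!\!\int\frac{(f(rv)-f(v))^2}{\|v\|^\beta}\dif v\,\frac{r^{1-\beta}}{r^2-1}\dif r,
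\end{align}
where the second equality follows from (\ref{eq:poisson}).

\begin{lemma}\label{lem:avg}
Let $f\ge0$ be bounded, Borel, radial and zero on $B_1$. Suppose that for some $N,s_0>0$,
\begin{align}\label{eq:hyp}
Ns^d\pi(su)\le\Var_\Pi(f(\cdot/s))\,\|u\|^{-\beta}\qquad(s\ge s_0,\ \|u\|\ge1).
\end{align}
Then for all $\epsilon,\tau>0$ with $\tau R>s_0$,
\[
N\,G(R)\log\frac{\tau R}{s_0}\le(1+\epsilon)^dD_\beta(f)+\frac{\omega\|f\|_\infty^2}{(\beta-d)^2}\Big(\frac\tau\epsilon\Big)^{\beta-d}.
\]
\end{lemma}

\begin{proof}
Test $P_{\mu,1}$ with $f((x-\mu)/s)$. Since the kernel is reversible and $f$ is radial, $\mathcal E^-$ equals the integral of the squared increment over $\|y-\mu\|<\|x-\mu\|$. On this set the increment vanishes unless $\|x-\mu\|\ge s$. So for $s\ge s_0$, (\ref{eq:hyp}) gives
\begin{align}\label{eq:test}
N\,\Gap(P_{\mu,1})\le\iint s^{-d}H\Big(\frac{x-\mu}s,\frac{y-\mu}s\Big)Q(x,\dif y)\,\dif x.
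\end{align}
The function $J(z)=\int H(u,u+z)\dif u$ is radial. Hence, for every $x\ne y$,
\[
\int_0^\infty\!\!\int s^{-d}H\Big(\frac{x-\mu}s,\frac{y-\mu}s\Big)\dif\mu\frac{\dif s}s=\int_0^\infty J\Big(\frac{y-x}s\Big)\frac{\dif s}s=\int\frac{J(z)}{\omega\|z\|^d}\dif z=D_\beta(f).
\]
Integrate (\ref{eq:test}) against $\dif\mu\,\dif s/(s|B_R|)$ over $B_R\times[s_0,\tau R]$. The points $x\in B_{(1+\epsilon)R}$ contribute at most $(1+\epsilon)^dD_\beta(f)$. The other points satisfy $\|x-\mu\|\ge\epsilon R$, and they contribute at most
\[
\|f\|_\infty^2\int_0^{\tau R}\!\!\int_{\|u\|\ge\epsilon R/s}\|u\|^{-\beta}\dif u\frac{\dif s}s=\frac{\omega\|f\|_\infty^2}{(\beta-d)^2}\Big(\frac\tau\epsilon\Big)^{\beta-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:upper}]
Fix $T>0$ and take $f(u)=\|u\|^{\nu/2}\chi(\log\|u\|)$ with $\chi=1_{[0,T]}$. Then $\int f^2\|u\|^{-\alpha}\dif u=\omega T$. By regular variation and $s^dp(s)\to0$,
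\[
\Var_\Pi(f(\cdot/s))\sim\omega T s^dp(s)\qquad(s\to\infty).
\]
By the remark after (\ref{eq:potter}), condition (\ref{eq:hyp}) holds for any $\beta\in(d,\alpha)$ and $N<\omega T$ if $s_0$ is large. In Lemma \ref{lem:avg} let $R\to\infty$, $\tau\to0$, $\epsilon\to0$ and $N\uparrow\omega T$, in this order. We obtain $\limsup G(R)\log R\le D_\beta(f)/(\omega T)$.

The inner integral in (\ref{eq:D}) is $O(r-1)$ as $r\downarrow1$ and $O(r^{\beta-d})$ as $r\to\infty$. Thus $D_\beta(f)<\infty$. As $H$ vanishes for $\|u\|<1$, dominated convergence gives $D_\beta(f)\to D_\alpha(f)$ when $\beta\uparrow\alpha$. For $\beta=\alpha$ the inner integral is
\[
\omega\int_\R\{r^{\nu/2}\chi(t+\log r)-\chi(t)\}^2\dif t\le\omega\{T(r^{\nu/2}-1)^2+(1+r^\nu)\log r\}.
\]
The last term is integrable against $r^{1-\alpha}\dif r/(r^2-1)$. By (\ref{eq:gamma}), $D_\alpha(f)/(\omega T)\le\gamma(d,\alpha)+C/T$. Now let $T\to\infty$.
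\end{proof}

To attain the bound, we use a log-uniform step length in a window that moves outward with the state. A small RWM component handles the bulk of the target. For $R\ge3$ put $\Lambda=\log R$ and $Z=\Lambda+2\log\Lambda+\Lambda^{1/2}$, and define
\begin{align*}
S_R&=\Big\{(x,y);\ \frac{R+\max\{\|x\|,\|y\|\}}{R\Lambda}\le\|x-y\|\le\Lambda\big(R+\min\{\|x\|,\|y\|\}\big)\Big\},\\
q_R(x,y)&=\frac1Z\Big\{\frac{1_{S_R}(x,y)}{\omega\|x-y\|^d}+\Lambda^{1/2}\phi_d(x-y)\Big\}.
\end{align*}
This function is symmetric. On $S_R$, the distance $\|x-y\|$ lies between $(R+\|x\|)/(R\Lambda)$ and $\Lambda(R+\|x\|)$. So the first term in braces has integral at most $\log(R\Lambda^2)$ in $y$, and $\int q_R(x,y)\dif y\le1$.

\begin{proposition}\label{pro:lower}
The MH kernels with proposal $q_R$ satisfy
\[
\liminf_{R\to\infty}\ \log R\inf_{\|\mu\|\le R}\Gap(P_{\mu,1})\ge\gamma(d,\alpha).
\]
\end{proposition}

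\begin{proof}
Fix $K\ge2$. For a pair $(u,v)$ write $n_-\le n_+$ for the two norms $\|u\|,\|v\|$, and let
\[
T_K=\{(u,v);\ n_-\ge1,\ 1+K^{-1}\le n_+/n_-\le K\}.
\]
On $T_K$ we have $n_+/K^2\le\|u-v\|\le2Kn_-$. If also $\|\mu\|\le R$, $x=\mu+u$ and $y=\mu+v$, then $R+\max\{\|x\|,\|y\|\}\le3Rn_+$ and $n_-\le R+\min\{\|x\|,\|y\|\}$. Hence $(x,y)\in S_R$ as soon as $\Lambda\ge3K^2$.

We work in the coordinates $u,v$, in which the target is $\Pi$. Write $m(u,v)=\min\{\pi(u),\pi(v)\}$. By (\ref{eq:mh}), for $f\in L^2(\Pi)$,
\begin{align}\label{eq:two}
Z\mathcal E^\pm(f)\ge\frac12\iint(f(u)\pm f(v))^2m(u,v)\Big\{\frac{1_{T_K}(u,v)}{\omega\|u-v\|^d}+\Lambda^{1/2}\phi_d(u-v)\Big\}\dif u\,\dif v.
\end{align}
The right-hand side does not involve $\mu$. Apply $(a\pm b)^2\ge a^2(1-t)+b^2(1-t^{-1})$ with $a=f(u)$, $b=f(v)$ and $t=(\|v\|/\|u\|)^{\nu/2}$. By symmetry, the contribution of the first term in braces is at least $\int f^2U\dif\Pi$, where
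\[
U(u)=\int\Big\{1-\Big(\frac{\|v\|}{\|u\|}\Big)^{\nu/2}\Big\}\min\Big\{1,\frac{\pi(v)}{\pi(u)}\Big\}\frac{1_{T_K}(u,v)}{\omega\|u-v\|^d}\dif v.
\]
By (\ref{eq:poisson}), the integral of the absolute value of this integrand is bounded in $u$.

As $\|u\|\to\infty$, we have $\pi(v)/\pi(u)-(\|v\|/\|u\|)^{-\alpha}\to0$ uniformly on $T_K$. Use (\ref{eq:poisson}), and replace $r$ by $1/r$ in the part $r<1$. This gives
\begin{align*}
\lim_{\|u\|\to\infty}U(u)&=\int_{1+1/K}^K\frac{(1-r^{\nu/2})r^{1-\alpha}+(1-r^{-\nu/2})r^{1-d}}{r^2-1}\dif r\\
&=\int_{1+1/K}^K(r^{\nu/2}-1)^2\frac{r^{1-\alpha}}{r^2-1}\dif r.
\end{align*}
Given $0<\gamma'<\gamma(d,\alpha)$, we can therefore choose $K$ and then $M$ so that $U\ge\gamma'$ outside $B_M$. On $B_M\times B_M$, the function $m(u,v)\phi_d(u-v)$ is bounded away from zero. So (\ref{eq:two}) implies
\[
Z\mathcal E^\pm(f)\ge\gamma'\!\int f^2\dif\Pi-C'\!\int_{B_M}f^2\dif u+c'\Lambda^{1/2}\Big\{|B_M|\int_{B_M}f^2\dif u\pm\Big(\int_{B_M}f\dif u\Big)^2\Big\},
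\]
where $c',C'>0$ do not depend on $R$, $\mu$ or $f$. For the minus sign we may subtract a constant from $f$ and assume $\int_{B_M}f\dif u=0$. For either sign, the third term then dominates the second when $R$ is large. Thus $Z\mathcal E^\pm(f)\ge\gamma'\Var_\Pi(f)$ and $\Gap(P_{\mu,1})\ge\gamma'/Z$. Since $Z\sim\log R$, the claim follows.
\end{proof}

Lemma \ref{lem:avg} also gives a bound that is uniform in the dimension.

\begin{corollary}\label{cor:t}
Let $\pi(x)\propto(\nu+\|x\|^2)^{-(d+\nu)/2}$ with $\nu>0$. There is a constant $C_\nu$ depending only on $\nu$ such that
\[
G(R)\le\frac{C_\nu}{d^2\log R}\qquad\text{for all }d\ge2\text{ and }R\ge\nu(d+\nu)d^{2+4/\nu}.
\]
\end{corollary}

\begin{proof}
Write $\pi(x)=b(\nu+\|x\|^2)^{-\alpha/2}$. Take $f(u)=\min\{1,\log^+\|u\|\}$, $\beta=\alpha$ and $s_0=(\nu\alpha)^{1/2}$. We have $\pi(x)\le b\|x\|^{-\alpha}$ everywhere, and $\pi(x)\ge b\|x\|^{-\alpha}/2$ for $\|x\|\ge s_0$. Under $\Pi$, the variable $\|x\|^2$ has the law of $\nu\chi^2_d/\chi^2_\nu$ with independent chi-squared variables. By Markov's inequality,
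\[
\Pi(B_{s_0})\ge\mathbb P(\chi_d^2\le2d)\,\mathbb P(\chi_\nu^2\ge2)\ge\tfrac12\mathbb P(\chi_\nu^2\ge2).
\]
Hence $\Var_\Pi(f(\cdot/s))\ge\Pi(B_s)\Pi(B_{3s}^c)\ge c_\nu\,\omega bs^{-\nu}$ for $s\ge s_0$, where $c_\nu>0$ depends only on $\nu$. So (\ref{eq:hyp}) holds with $N=c_\nu\omega$.

For $r>1$ we have $|f(rv)-f(v)|\le1\{\|v\|\ge1/r\}\log r$ and $r^2-1\ge2r\log r$. By (\ref{eq:D}),
\[
D_\alpha(f)\le\frac\omega\nu\int_1^\infty(\log r)^2\frac{r^{1-d}}{r^2-1}\dif r\le\frac\omega{2\nu(d-1)^2}.
\]
Apply Lemma \ref{lem:avg} with $\epsilon=1/d$ and $\tau=d^{-1-2/\nu}$. Both terms on its right-hand side are at most $C_\nu\omega/d^2$. The condition on $R$ reads $R\ge(s_0/\tau)^2$, and it gives $\log(\tau R/s_0)\ge\frac12\log R>0$.
\end{proof}

\end{document}
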